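# Online Microgrid Energy Generation Scheduling with Heterogeneous Generators: The Power of Randomization and the Limits of Interval Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online generation scheduling has a constant competitive ratio when all generators are identical, so randomization can improve only the constant. When a microgrid has $d$ generator types with different costs, every deterministic algorithm has worst-case ratio $\Omega(d)$. This paper determines the randomized ratio up to a lower-order factor, for fast-responding generators with fixed linear cost profiles and an oblivious adversary. We propose *r*FLEET, an $O(\log^2(d+1))$-competitive algorithm. Its guarantee holds for arbitrary capacities, start-up costs, sunk costs, incremental costs, heat recovery efficiencies and numbers of copies, and is independent of the horizon and the grid prices. We then construct fleets on which every randomized algorithm has ratio at least $(\log d)^2/2^{O(\sqrt{\log\log d})}$. Such fleets exist for any prescribed finite window of exact prediction, combined with interval prediction of any prescribed positive relative width over the whole horizon. The optimal worst-case ratio is therefore $(\log d)^{2-o(1)}$.

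**Keywords:** Microgrids; unit commitment; heterogeneous generators; randomized online algorithm; lower bound

## 1. INTRODUCTION

A microgrid operator must decide which local generators to run before knowing how demand and renewable supply will evolve. Lu et al. [18] gave the 3-competitive deterministic algorithm CHASE for this problem. Hajiesmaili, Chau, Chen and Huang [15] lowered the ratio to about 2.128 by randomization, introduced an algorithm that uses interval prediction, and asked for the best randomized ratio.

Both works assume identical generators, which allows the demand to be cut into layers that are served independently. Unit commitment in general must also decide *which* generator to start. One unit may be cheap to start and another cheap to run, and a large unit may burn costlier fuel than a small one. We study the two design questions of [15] in this setting:

1. **Randomization.** How much can it reduce the competitive ratio for an arbitrary fleet?
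2. **Interval prediction.** Can forecasts reduce the worst-case dependence on the fleet any further?

| Reference | Generators may differ in | Randomized | Upper bound | Lower bound |
|---|---|---|---|---|
| Lu et al. [18] | nothing | no | 3 | 3 |
| Hajiesmaili et al. [15] | nothing | yes | 2.128 | |
| Menati et al. [20] | capacity | no | at most 3 | |
| Albers, Quedenfeld [3] | start-up and sunk costs | no | $2d$ | $2d$ |
| Albers, Quedenfeld [3] | start-up and sunk costs | yes | $1.582d$ | |
| Albers, Quedenfeld [4] | capacity, all costs (no heat) | no | $O(d)$ | |
| This work | capacity, all costs, heat recovery | yes | $O(\log^2 d)$ | $(\log d)^{2-o(1)}$ |

Table 1: Competitive ratios with $d$ generator types.

**Summary of contributions.** As in [15], generators are fast-responding and have fixed linear cost profiles, and the adversary is oblivious.

- We give an $O(\log^2(d+1))$-competitive algorithm for every fleet (Theorem 1). To our knowledge, this is the first general bound that is sublinear in $d$ and independent of all other parameters. The logarithmic factors multiply only the start-up and sunk costs of the offline schedule.
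- We prove that the exponent 2 is optimal (Theorem 2). Uncertainty about the duration of demand is known to cost one logarithm [21]. We show that differences in capacity and incremental cost force almost a second one, even with a constant grid price and no heat demand.
- The lower bound survives exact prediction over any fixed window and interval prediction of any fixed positive relative width. The hard fleet depends on the window and the width.

Sec. 2 discusses earlier work, Sec. 3 states the problem, and Sec. 4 collects known tools. Secs. 5 and 6 prove the two theorems, and Sec. 7 concludes.

## 2. RELATED WORK

**Generation scheduling and right-sizing.** Menati et al. [20] extend CHASE to unequal capacities with common cost parameters. For identical servers in a data center, the optimal randomized ratio is 2 [2]. For $d$ server types of unit capacity and load-independent cost, no deterministic algorithm has ratio below $2d$ [3]. This bound carries over to microgrids: if the grid price exceeds the cost of starting any unit and running it for one slot, grid purchases can be replaced by extra units. The upper bounds of [3] assume that no type dominates another. The algorithm of [4] allows convex operating costs, and gives ratio $O(d)$ for electricity demand when the grid is treated as one more type.

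**Online covering and leasing.** The parking permit problem with $d$ permit types has randomized ratio $\Theta(\log d)$ [21, 11]. Our algorithm uses the aligned leases of [21], multiplicative updates [5], knapsack-cover inequalities [9], and the link between capacities and priority constraints [10]. Gupta and Nagarajan [14] combine knapsack-cover inequalities with online rounding and alteration. Their bound, like those for set cover leasing [1], depends on parameters such as the number of constraints in which a variable occurs. Here that number is not bounded in terms of $d$.

**Lower bound techniques.** Unconditional randomized lower bounds for online set cover were obtained recently [13, 17]. They use general set systems, whereas a generator in our model is described by five fixed numbers. Our construction draws on the rectangle systems of Pach and Tardos [22], the hypergraph gadgets of Dinur et al. [12], the use of measure concentration by Bollobás and Erdős [7], and polynomial decoding along lines [6]. Hoppenworth et al. [16] use polynomials on lines in an online lower bound for directed Steiner network.

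## 3. ENERGY GENERATION SCHEDULING PROBLEM

### 3.1 System Model

**Demand and external supply.** In slot $t=1,\dots,T$, the operator learns the net electricity demand $a(t)$, the heat demand $h(t)$ and the grid price $p(t)$. External heat costs $c_g$ per unit.

**Local generation.** There are $n_i$ generators of type $i\in[d]$. Each has capacity $L_i>0$, start-up cost $\beta_i$, sunk cost $m_i$ per active slot, incremental cost $o_i$ per unit of output, and heat recovery efficiency $\eta_i$. All data are nonnegative. There are no ramping limits or minimum on/off periods.

### 3.2 Problem Definition

A schedule specifies the number $y_i(t)\in\{0,\dots,n_i\}$ of active generators of each type, with $y(0)=0$. The dispatch cost in slot $t$ is

$$\psi_t(y)=\min_{u,v,s\ge0}\Big\{\sum_i o_iu_i+p(t)v+c_gs:\ u_i\le L_iy_i,\ \ \sum_iu_i+v\ge a(t),\ \ \sum_i\eta_iu_i+s\ge h(t)\Big\}.$$

The objective is $\mathsf{cost}(y)=\mathsf{Disp}(y)+\mathsf{Com}(y)$, where

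$$\mathsf{Disp}(y)=\sum_t\psi_t(y(t)),\qquad \mathsf{Com}(y)=\sum_{t,i}\big(m_iy_i(t)+\beta_i[y_i(t)-y_i(t-1)]^+\big).$$

With one generator, this is problem MCMP of [15]. An online algorithm knows the fleet and chooses $y(t)$ after seeing slot $t$. It is $R$-competitive if its expected cost is at most $R$ times the optimum on every input fixed in advance.

## 4. OVERVIEW OF THE EXISTING TOOLS

We use four standard facts. See [8] for the first three and [19] for the last.

- **(F1)** A sum of independent indicators with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **(F2)** If each of $Y_1,\dots,Y_k$ is an average of $c$ independent $[0,1]$-valued variables, then $\mathbb E\max_j(\mathbb EY_j-Y_j)\le\sqrt{\ln k/(2c)}$.
- **(F3)** If $g$ is a standard Gaussian vector and $\Pr[g\in U]\ge1/2$, then $\Pr[\mathrm{dist}(g,U)\ge x]\le e^{-x^2/2}$.
- **(F4)** The points of $\mathbb R^n$ have at most $(k+1)^n$ membership patterns in $k$ closed half-spaces.

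We also need Meyerson's lower bound [21] in the following form. Fix an integer $\rho\ge1$, and let $S=2^{4\rho}$ and $L=2^S$. A permit of rank $s\in\{0,\dots,S\}$ costs $2^s$. A *permit run* has $L$ steps. After each step comes an independent *reset*, whose rank is at least $s$ with probability $2^{-s}$ for $0\le s\le S$. A reset destroys all permits whose rank is at most its own.

**Lemma 1.** *(a) The expected payment of an online buyer is at least the expected number of steps at whose end it holds a permit. (b) An offline buyer can hold a permit in every step at expected cost at most $2L/\rho$.*

*Proof.* A permit of rank $s$ lasts at most $2^s$ steps in expectation, which gives (a).

For (b), extend the run forever. Call the stretch between consecutive resets of rank at least $s$ an $s$-phase. Let $2^se_s$ be its expected optimal cost using ranks at most $s$, so $e_0=1$. An $s$-phase consists of $Z$ independent $(s-1)$-phases, where $Z$ is independent of their contents and $\Pr[Z\ge z]=2^{1-z}$. By concavity,

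$$e_s\le\mathbb E\min\{1,Ze_{s-1}/2\}=e_{s-1}-\mathbb E[Ze_{s-1}/2-1]^+.$$

If $e_{s-1}\ge1/\rho$, the decrease is at least $\Pr[Z\ge4\rho]=2/S$. Hence $e_S\le1/\rho$. The $S$-phases that meet the first $L$ steps have expected total length below $2L$. By Wald's identity, their expected number is below 2 and their expected cost is at most $2L/\rho$. □

## 5. RANDOMIZED ONLINE ALGORITHM

We first treat electricity demand alone, and add heat at the end. Dispatching in order of incremental cost gives

$$\psi_t(y)=\int_0^{p(t)}\Big[a(t)-\sum_{i:\,o_i\le\lambda}L_iy_i\Big]^+d\lambda. \tag{1}$$

Fix $\varepsilon\in(0,1]$ and put

$$B=\lceil\log_2(d+1)\rceil,\qquad \bar d=2^B,\qquad \gamma=48B,\qquad \kappa=\frac{\varepsilon}{6(\gamma+1)}.$$

### 5.1 Leases

If $m_i>0$, let $D_i$ be the least member of $\{1,2,4,\dots\}$ with $m_iD_i\ge\beta_i$, and let $c_i=\beta_i+m_iD_i$. If $m_i=0$, let $D_i=\infty$ and $c_i=\beta_i$. Number the types so that $D_1\ge\dots\ge D_d$.

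For type $i$, cut time into consecutive *blocks* of length $D_i$. These partitions are nested. A *lease* $\ell$ is a pair consisting of a generator and one of its blocks. Its price $c_\ell=c_i$ pays for starting the generator once and keeping it on until the block ends.

Fix any comparison schedule $y^*$, and let it always use the lowest-numbered generators of each type. Let $\mathcal L^*$ be the set of leases during which it has the generator on at some time. An active period of $j$ slots meets at most $(j-1)/D_i+2$ blocks. We have $c_i\le3(\beta_i+m_i)$ and $c_i/D_i\le2m_i$, so these leases cost at most $6(\beta_i+jm_i)$. Thus

$$\sum_{\ell\in\mathcal L^*}c_\ell\le6\,\mathsf{Com}(y^*). \tag{2}$$

### 5.2 Fractional Decisions

Every lease has a credit, initially zero. Its value $x_\ell$ starts at 0 and becomes $2^k/\bar d$ when its credit reaches $kc_\ell$, for $k=1,\dots,B$. A lease is *full* if $x_\ell=1$. Leases of price zero are full from the start.

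In slot $t$, consider only the leases whose blocks contain $t$. Let $f_i$ be the number of full leases of type $i$, and let $X_i$ be the sum of all lease values of that type. Define the residual demand

$$R(\lambda)=\Big[a(t)-\sum_{i:\,o_i\le\lambda}L_if_i\Big]^+.$$

If $\ell$ is the $j$-th non-full lease of type $i$, in order of generator number, and $o_i\le\lambda$, put

$$w_\ell(\lambda)=\min\{L_i,\,[R(\lambda)-(j-1)L_i]^+\}.$$

In all other cases put $w_\ell(\lambda)=0$. Finally, let

$$U=\Big\{\lambda\in[0,p(t)]:\sum_\ell w_\ell(\lambda)x_\ell<2R(\lambda)\Big\},\qquad G=\int_UR,\qquad g_\ell=\int_Uw_\ell.$$

In each slot we run an auxiliary clock for time $\kappa$. The credit of $\ell$ grows at rate $g_\ell$, and all quantities are recomputed whenever a value changes. This process is deterministic. Let $Z$ be the integral of $G$ over the clock time of all slots.

**Lemma 2.** *The final values satisfy $\sum_\ell c_\ell x_\ell\le6Z$. Moreover, $Z\le\kappa\,\mathsf{Disp}(y^*)+6B\,\mathsf{Com}(y^*)$.*

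*Proof.* The weights $w_\ell(\lambda)$ of one type sum to at most $R(\lambda)$. With the definition of $U$, this gives $\sum_\ell g_\ell(x_\ell+1/\bar d)\le3G$ at all times. A lease of final value $x>0$ received credit $c_\ell$ while $x_\ell+1/\bar d\ge x/2$. Integration gives the first claim.

Now fix $\lambda$. For a type with $o_i\le\lambda$, let $C_i$ be the total capacity of the non-full generators that are on in $y^*(t)$. They form an initial segment of the non-full generators of that type, so their weights sum to $\min\{C_i,R(\lambda)\}$. Consequently

$$R(\lambda)-\sum_{\ell\in\mathcal L^*}w_\ell(\lambda)\le\Big[R(\lambda)-\sum_{i:\,o_i\le\lambda}C_i\Big]^+\le\Big[a(t)-\sum_{i:\,o_i\le\lambda}L_iy_i^*(t)\Big]^+.$$

Integrating over $U$ yields $G\le\psi_t(y^*(t))+\sum_{\ell\in\mathcal L^*}g_\ell$. No lease receives more than $Bc_\ell$ credit, so (2) gives the second claim. □

### 5.3 Randomized Decisions

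A *quadrant* is a set of types of the form $Q(z,\lambda)=\{i:L_i\ge z,\ o_i\le\lambda\}$. There are at most $d^2$ nonempty quadrants.

**Algorithm 1:** *r*FLEET, for slot $t$

```
1  for each type i whose block starts at t:
2      y_i ← 0; draw θ_i uniformly from (0,1]
3  run the clock of Sec. 5.2 to obtain X_1,...,X_d
4  for i = 1,...,d:
5      if γ·X_i ≥ θ_i then
6          y_i ← ⌈X_i⌉
7      else if some quadrant Q has Σ_{j∈Q, j≤i} (X_j − y_j) > 1 then
8          y_i ← ⌈X_i⌉
9  set y(t) ← y and dispatch optimally
```

Line 8 repairs a shortage using the shortest block among the types examined so far. During that block, all the relevant random thresholds stay fixed. This is why the ratio does not depend on $T$.

**Lemma 3.** *At every clock time of slot $t$, we have $\psi_t(y(t))\le G$.*

*Proof.* By induction on $i$, after iteration $i$ every quadrant satisfies $\sum_{j\in Q,j\le i}(X_j-y_j)\le1$. Indeed, setting $y_i=\lceil X_i\rceil$ makes the new term nonpositive. Also $y_i\ge f_i$, because Line 6 is executed whenever $X_i\ge1$. Both properties remain true with the smaller values of $X$ and $f$ from any earlier clock time of the slot.

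Fix such a time and a price $\lambda\in[0,p(t)]\setminus U$, and write $R=R(\lambda)$. Then

$$\sum_{i:\,o_i\le\lambda}(y_i-f_i)\min\{L_i,R\}=\int_0^R\sum_{i\in Q(z,\lambda)}(y_i-f_i)\,dz\ \ge\sum_{i:\,o_i\le\lambda}(X_i-f_i)\min\{L_i,R\}-R\ \ge R.$$

The last inequality uses $w_\ell(\lambda)\le\min\{L_i,R\}$ and $\lambda\notin U$. So the integrand of (1) vanishes outside $U$. On $U$ it is at most $R(\lambda)$. □

**Lemma 4.** *At the end of each block of type $i$, or of the input, $\mathbb Ey_i\le(\gamma+1)X_i$.*

*Proof.* This is immediate if the final $X_i$ is zero or at least 1. Otherwise $X_i\ge1/\bar d$ and $y_i\le1$. Line 6 is executed during the block with probability at most $\gamma X_i$.

Suppose Line 8 is executed in some slot because of quadrant $Q$. Using the values in that slot, let

$$J=\{j\in Q:j\le i,\ \gamma X_j<1\},\qquad \mu=\sum_{j\in J}X_j,\qquad Y=|\{j\in J:\theta_j\le\gamma X_j\}|.$$

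Types outside $J$ contribute nonpositive terms in Line 7, and each type counted by $Y$ has $y_j\ge1$. Hence $\mu-Y>1$. Since $\mathbb EY=\gamma\mu$, (F1) bounds the probability of this event by $e^{-\gamma/8}\le\bar d^{-6}$.

The event depends only on $Q$, the thresholds $\theta_1,\dots,\theta_i$ and the vector $(\min\{X_j,1\})_{j\le i}$. Throughout the block, the thresholds are fixed and the vector is nondecreasing, with entries that are multiples of $1/\bar d$. It thus takes at most $d\bar d+1\le\bar d^2$ values. A union bound over vectors and quadrants shows that Line 8 is executed with probability at most $\bar d^{-2}\le X_i$. □

### 5.4 Co-generation and the Competitive Ratio

With heat demand, we run two copies of Algorithm 1. The first sees only electricity. The second sees demand $h(t)$ and price $c_g$, and uses the types with $\eta_i>0$, with capacities $\eta_iL_i$ and incremental costs $o_i/\eta_i$. We take the coordinatewise maximum of the two schedules.

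**Theorem 1.** *For every fleet and input of Sec. 3, every $\varepsilon\in(0,1]$ and every schedule $y^*$,*

$$\mathbb E\,\mathsf{cost}(r\mathrm{FLEET})\le2(1+\varepsilon)\,\mathsf{Disp}(y^*)+O\big(\varepsilon^{-1}\log^2(d+1)\big)\,\mathsf{Com}(y^*).$$

*Without heat demand, the factor 2 can be dropped. Each slot takes a number of arithmetic operations polynomial in the number of generators.*

*Proof.* Consider one copy. Lemma 3 gives $\mathsf{Disp}(y)\le Z/\kappa$. Within a block $y_i$ never decreases, so Lemmas 2 and 4 give $\mathbb E\,\mathsf{Com}(y)\le6(\gamma+1)Z=\varepsilon Z/\kappa$. By Lemma 2,

$$\mathbb E\,\mathsf{cost}(y)\le(1+\varepsilon)\big(\mathsf{Disp}(y^*)+(6B/\kappa)\,\mathsf{Com}(y^*)\big).$$

The dispatch cost of $y^*$ in either single-demand problem is at most its joint dispatch cost. Conversely, the maximum of the two schedules can meet both demands by running each type at the larger of its two outputs. Its dispatch, sunk and start-up costs are each at most the sum of those of the two copies.

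Finally, values change at most $B\sum_in_i$ times per slot, and all integrands are constant between consecutive incremental costs. □

## 6. LOWER BOUND WITH INTERVAL PREDICTION

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all sufficiently large $d$, every window size $\omega\ge0$ and every $\delta>0$, there is a fleet of $d$ generators on which every randomized online algorithm has competitive ratio at least*

$$(\log d)^2\big/\,2^{C\sqrt{\log\log d}}.$$

*This holds with no heat demand and a constant grid price. It holds even if the algorithm knows $T$, sees the next $\omega$ slots exactly, and is given in advance an interval $[A,(1+\delta)A]$ that contains every demand.*

We first reduce from a covering problem on a tree. The hard tree has depth $(\log d)^{1-o(1)}$, and most of its levels carry permit runs, which contribute one factor of $(\log d)^{1-o(1)}$. The remaining levels carry hidden polynomials. A buyer who knows them can serve all requests from a sparse set of nodes, and a buyer who does not loses the second factor. Notation from Sec. 5 is not used again.

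### 6.1 From Tree Covering to Generation Scheduling

In *tree covering*, items are attached to the nodes of a rooted tree, with at least one on each root-to-leaf path. Item $i$ has a price $\beta_i>0$ and a positive integer rank $s_i$. Events arrive online and are of two kinds:

- A *request* names a leaf. The algorithm may buy items, and must then hold an item on the path to that leaf.
- A *reset* of rank $s$ destroys all held items of rank at most $s$.

**Lemma 5.** *Fix a tree with $N$ items, a bound $Z$ on the number of events, a window $\omega$, and $\delta,\varepsilon>0$. There are a fleet of $N+1$ generators and a map from event sequences to inputs as in Theorem 2, with common $T$ and $A$, such that:*

*(a) the scheduling optimum is at most twice the covering optimum plus $\varepsilon$;*

*(b) every online scheduler with window $\omega$ yields an online covering algorithm of no greater cost.*

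*Proof.* Number the leaves $1,\dots,J$ from left to right. Item $i$ serves an interval $[l_i,r_i]$ of leaves. Let $\zeta=\varepsilon/Z$, and take an integer $Q\ge2N$ with $\zeta Q/2\ge\max_i\beta_i$. Put $\Delta_0=Q^{2J}$ and $\Delta_s=Z(\Delta_{s-1}+\omega)$. Generator $i$ has start-up cost $\beta_i$ and

$$L_i=Q^{r_i},\qquad o_i=\zeta Q^{l_i-2J},\qquad m_i=\beta_i/\Delta_{s_i}.$$

The grid price is $\zeta Q^{1-J}$. One further generator has capacity $A=Q^J/\delta$ and no costs. We may assume that it is always on. It serves a constant base load $A$, and below we describe only the demand above that load.

Each event becomes a block of slots that begins with $\omega$ idle slots. A reset of rank $s$ continues with $\Delta_s$ idle slots. A request for leaf $j$ continues with $Q^{2(J-j)}$ slots of demand $Q^j$. Trailing idle slots, at least $\omega$ of them, make all inputs equally long.

An active generator with $l_i\le j\le r_i$ serves the block of request $j$ at dispatch cost at most $\zeta$. Suppose instead that no such generator is on during the block. Generators with $r_i<j$ supply at most $NQ^{j-1}\le Q^j/2$ per slot. Every other available source costs at least $\zeta Q^{j+1-2J}$ per unit. The block therefore costs at least $\zeta Q/2$.

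For (a), start generator $i$ when item $i$ is bought. Stop it when the next reset of rank at least $s_i$ begins, or when the events end. It runs for at most $\Delta_{s_i}$ slots, so its start-up and sunk costs total at most $2\beta_i$. All dispatch costs total at most $Z\zeta=\varepsilon$.

For (b), simulate the scheduler through the current block. Beyond this block, its window contains only idle slots. At a request, buy each item not currently held whose generator is on at some time in the block. Between two such purchases of item $i$ lies a reset of rank at least $s_i$. During that reset the generator either stays on, which costs at least $\beta_i$, or is off and must be restarted. These costs and the first start-up pay for all such purchases. If the request is still unserved, buy any item that serves it, and charge this to the dispatch cost of the block. □

### 6.2 A Code That Is Revealed Gradually

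Let $q$ be a prime and $1\le v\le q$ an integer. Put $m=\lceil(v+1)\log_2q\rceil$, and let $\mathbb G$ be the extension field of $\mathbb F_q$ of order $q^{(v+4)(m+1)+1}$.

A polynomial $\phi\in\mathbb G[X]$ of degree below $2v$ *accepts* $b\in\mathbb G$ if the trace of $\phi(b)$ over $\mathbb F_q$ is zero. For uniform $\phi$, any $2v$ distinct values are accepted independently, each with probability $1/q$.

The set $\Xi$ of *code labels* consists of all pairs $(y,\phi)$ with $y\in\mathbb F_q^{2m}$. A *view* is a polynomial $f\in\mathbb G[X]$ of degree at most $m$ with $f(0)=0$. There are $M=|\mathbb G|^m$ views. With $e_1$ the first unit vector, a label $(y,\phi)$ *contains* $f$ if $y=\lambda e_1$ for some $\lambda\in\mathbb F_q^*$ and $\phi$ accepts $f(\lambda)$.

For a set $V$ of at most $v$ views, define a distribution $\mu_V$ on $\Xi$ as follows. Choose $\lambda\in\mathbb F_q^*$ uniformly, choose $\phi$ uniformly among the polynomials that accept $f(\lambda)$ for all $f\in V$, and output $(\lambda e_1,\phi)$. Every label in the support of $\mu_V$ contains all of $V$.

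A *code run* has one round for each $m$-subset $I$ of $[2m]$, so it has at least $2^m\ge q^{v+1}$ rounds. Round $I$ begins by revealing an independent uniform $b_I\in\mathbb G$. It then has one step for each nonzero $z\in\mathbb F_q^{2m}$. That step carries the permutation

$$\pi(y,\phi)=\big(T_z(y-\mathbf 1_I),\ \phi(\,\cdot+b_I)\big)$$

of $\Xi$, where $T_z$ is a fixed invertible linear map with $T_zz=e_1$.

**Lemma 6.** *(a) Given all the $b_I$, one can choose a set $\mathcal C\subseteq\Xi$ of density $1/q$ and a "true view" for each step, such that in each step $\pi(\mathcal C)$ includes every label containing the true view.*

*(b) Suppose an online buyer accumulates labels during a run. Let $O$ be its holdings at the end of a uniformly random step, and $\pi$ the permutation of that step. Then*

$$\mathbb E\max_{|V|\le v}\mu_V(\pi(O))\le2\,\mathbb E[\text{density of the final holdings}]+6vm/q.$$

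*Proof.* (a) Let $F(y)=\sum_Ib_I\prod_{i\in I}y_i$, so that $F(\mathbf 1_I)=b_I$. Take $\mathcal C=\{(y,\phi):\phi\text{ accepts }F(y)\}$ and the true view $F(\mathbf 1_I+Xz)-b_I$. If $\pi(y,\phi)$ contains this view, then $y=\mathbf 1_I+\lambda z$ for some $\lambda$, and $\phi$ accepts $F(y)$.

(b) Fix a round. Let $O_y$ be the set of $\phi$ such that $(y,\phi)$ is held before the round, and let $\alpha_y$ be its density. Let $\alpha'_y$ be the density after the round. Call a set $Y\subseteq\mathbb G$ with $1\le|Y|\le v$ *heavy at $y$* if

$$\Pr[\phi\in O_y\mid\phi\text{ accepts all of }Y]>\alpha_y+1/q.$$

For pairwise disjoint heavy sets, the acceptance events are pairwise independent. Their centered and normalized indicators are therefore orthonormal. Each has inner product greater than $q^{-v/2-1}$ with the indicator of $O_y$. By Bessel's inequality, there are at most $q^{v+2}$ such sets. The union $B_y$ of a maximal disjoint family thus has size at most $q^{v+3}$ and meets every heavy set. The sets $B_y$ are independent of $b_I$.

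Fix a step $z$, and write $y_\lambda=\mathbf 1_I+\lambda z$. Call $b\in\mathbb G$ *predicted* if some view $f$ has $f(\lambda)+b\in B_{y_\lambda}$ for $m+1$ distinct $\lambda\in\mathbb F_q^*$. By interpolation, at most $(q\cdot q^{v+3})^{m+1}=|\mathbb G|/q$ values are predicted. So $b_I$ is predicted with probability at most $1/q$.

Suppose it is not, and let $|V|\le v$. For all but $vm$ values of $\lambda$, the set $Y_\lambda=\{f(\lambda)+b_I:f\in V\}$ avoids $B_{y_\lambda}$ and so is not heavy. Now $\mu_V(\pi(O))$ is the average over $\lambda$ of the probability that $(y_\lambda,\phi)\in O$, given that $\phi$ accepts all of $Y_\lambda$. The conditioning event has probability at least $q^{-v}$. Hence, simultaneously for all $V$,

$$\mu_V(\pi(O))\le\frac{vm}{q-1}+\frac1q+\operatorname*{avg}_\lambda\big(\alpha_{y_\lambda}+q^v(\alpha'_{y_\lambda}-\alpha_{y_\lambda})\big).$$

For uniform $z$, the point $y_\lambda$ is uniform on $\mathbb F_q^{2m}\setminus\{\mathbf 1_I\}$. So the last term, averaged over $z$, is at most twice the corresponding average over all $y$. For each $y$, the increments $\alpha'_y-\alpha_y$ sum to at most 1 over the rounds. Averaging over rounds gives the claim, with total error at most $vm/(q-1)+4/q\le6vm/q$. □

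### 6.3 A Small Family of Sets That Covers Robustly

The next lemma supplies sparse sets of views, $K$ of which cover almost all views even after many are forbidden. The family must be much smaller than the $2^M$ possible sets.

**Lemma 7.** *For every even $K\ge6$ there is a multiset $\Sigma$ of sets of views, with $\log|\Sigma|=O(K^6\log^2M)$, such that:*

*(a) each view belongs to at most a $6/K^2$ fraction of $\Sigma$;*

*(b) if $Q_1,\dots,Q_K\subseteq\Sigma$ and $\sum_k|Q_k|\le|\Sigma|/4$, then there are $\sigma_k\in\Sigma\setminus Q_k$ whose union misses at most $K^4$ views.*

*Proof.* Let $H=K/2$. Assign to each view a unit vector $x_f\in\mathbb R^E$, with $E=O(K^6\log M)$, so that distinct views have inner product at most $K^{-3}$ in absolute value. Normalized random sign vectors achieve this, by Hoeffding's inequality and a union bound.

Let $\Gamma\subset\mathbb C$ be the closed sector of arguments in $[-\pi/H,\pi/H]$. It is an intersection of two half-planes. Move both boundary lines outward by $1/H$ to obtain $\Gamma^+$. For $g\in\mathbb C^E$, define

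$$\sigma(g)=\{f:\langle g,x_f\rangle\in\Gamma^+\}.$$

Give $\mathbb C^E=\mathbb R^{2E}$ the standard Gaussian measure. The set $\Gamma^+\setminus\Gamma$ lies in two strips of width $1/H$, so $\Pr[f\in\sigma(g)]\le2/H$. By (F4), the number $n_0$ of values of $\sigma$ is at most $(2M+1)^{2E}$.

Let $n=Hn_0$. Put $\lceil n\Pr[\sigma(g)=\sigma]\rceil$ copies of each value $\sigma$ into $\Sigma$, and add empty sets until $|\Sigma|=Kn$. Each view belongs to at most $2n/H+n_0=6n/K$ members, which proves (a).

For (b), no $Q_k$ is all of $\Sigma$, and at least $H$ indices have $|Q_k|\le n/2$. Renumber so that these include $1,\dots,H$. For the other indices, choose any allowed $\sigma_k$.

For $k\le H$, let $U_k$ be the set of $g$ such that some copy of $\sigma(g)$ lies outside $Q_k$. Its measure is at least $1-|Q_k|/n\ge1/2$. Let $\chi$ be a primitive $H$-th root of unity. Since $He^{-H/2}<1$, rotation invariance and (F3) give a point $g$ and points $g_k\in U_k$ such that $z_k=g_k-\chi^kg$ satisfies $\|z_k\|^2\le H$ for all $k\le H$. Choose $\sigma_k$ to be an allowed copy of $\sigma(g_k)$.

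For each view $f$, some $k\le H$ has $\chi^k\langle g,x_f\rangle\in\Gamma$. If $f\notin\sigma_k$, then $|\langle z_k,x_f\rangle|>1/H$. The Gram matrix of any $K^3$ of the vectors $x_f$ has norm at most 2, so over those vectors $\sum_f|\langle z_k,x_f\rangle|^2\le2H<K^3/H^2$. Thus each $k$ accounts for fewer than $K^3$ missed views. □

### 6.4 A Recursive Hypergraph

Let $r$ be a large integer, and set

$$K=2^r,\qquad \rho=K^r,\qquad v=K^4,\qquad q\text{ a prime in }[K^{3r},2K^{3r}].$$

Number the vertices of the complete $K$-ary tree of height $r$ as $1,\dots,D$, with children before their parents. We call these vertices *levels*, since they will index the levels of the covering tree. Write $\mathrm{dep}(k)$ for the depth of $k$ in the $K$-ary tree.

A leaf $k$ is a *permit level*, with label set $\Lambda_k=\Sigma^r$. Any other $k$ is a *code level*, with label set $\Lambda_k=\Sigma^{\mathrm{dep}(k)}\times\Xi$. In both cases, the component in $\Sigma^{\mathrm{dep}(k)}$ is called the *prefix*.

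For a prefix $\alpha$ of level $k$, a *$(k,\alpha)$-edge* assigns labels to $k$ and its descendants, as follows.

- If $k$ is a permit level, it assigns $\alpha$ to $k$.
- Otherwise, choose $\sigma_1,\dots,\sigma_K\in\Sigma$ and $\xi\in\Xi$ such that $\xi$ contains every view outside $\sigma_1\cup\dots\cup\sigma_K$. Assign $(\alpha,\xi)$ to $k$. For the $j$-th child $k_j$ of $k$, take any $(k_j,\alpha\sigma_j)$-edge.

An *edge* is a $(D,\emptyset)$-edge. It is an element of $\Lambda_1\times\dots\times\Lambda_D$.

**Lemma 8.** *For each $k$ and each tuple $w=(W_1,\dots,W_{k-1})$ of sets $W_j\subseteq\Lambda_j$, there is a distribution $\mu_k(\cdot\mid w)$ on $\Lambda_k$ with the following properties. At a permit level it is uniform. At a code level it draws a uniform prefix $\alpha$ and then a code label from $\mu_V$, for some $V=V(\alpha,w)$ with $|V|\le v$. If $W_1\times\dots\times W_D$ contains no edge, then*

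$$\sum_k4^{\mathrm{dep}(k)}\,\mu_k(\Lambda_k\setminus W_k\mid W_1,\dots,W_{k-1})\ge1. \tag{3}$$

*Proof.* Call $(k,\alpha)$ *blocked* if no $(k,\alpha)$-edge has all its labels in the sets $W_j$. For a code level, let $Q_j=\{\sigma:(k_j,\alpha\sigma)\text{ is blocked}\}$. These sets depend only on $\alpha$ and $w$.

If $\sum_j|Q_j|>|\Sigma|/4$, take $V=\emptyset$. Otherwise, let $V$ be the set of views missed by a fixed choice of $\sigma_1,\dots,\sigma_K$ from Lemma 7(b). In this second case, if $(k,\alpha)$ is blocked, then $(\alpha,\xi)\notin W_k$ for every $\xi$ in the support of $\mu_V$. So in both cases

$$\mathbf 1[(k,\alpha)\text{ is blocked}]\le4\sum_j|Q_j|/|\Sigma|+\mu_V\{\xi:(\alpha,\xi)\notin W_k\}.$$

Let $p_k$ be the fraction of blocked prefixes at level $k$. Averaging over $\alpha$ gives $p_k\le4\sum_jp_{k_j}+\mu_k(\Lambda_k\setminus W_k\mid w)$. This also holds at permit levels, with an empty sum. Expanding from $p_D=1$ yields (3). □

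### 6.5 The Tree and the Random Input

If each tree node had a fixed label, an item deep in the tree could be bought selectively according to the labels above it. We prevent this by replicating the labels and shifting them over time.

Let $n_k=|\Lambda_k|$, and identify $\Lambda_k$ with $\mathbb Z_{n_k}$. Put

$$n=\max_kn_k,\qquad\Omega=\sum_k4^{\mathrm{dep}(k)}\le2(4K)^r,\qquad c=8\Omega^2(Dn+n^2).$$

Since $vm\Omega=O(r^2K^{r+10})$, for large $r$ we have

$$6vm/q\le1/(4\Omega). \tag{4}$$

**Tree.** The covering tree has levels $0,\dots,D$, with the root at level 0. Each node of level $k-1$ has children indexed by $(a,x)\in[c]\times\mathbb Z_{n_k}$. Siblings with the same $a$ form a *group*. A node at a permit level carries one item for each of the $S+1$ permits of Sec. 4. A node at a code level carries one item. All nodes of a level use the same ranks, and these exceed the ranks of all earlier levels.

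**Input.** A *run of level $k$* is a permit run or a code run, according to the kind of level. It uses fresh randomness, and ends with a reset of the highest rank of that level. It also has a shift vector $\theta\in\mathbb Z_{n_k}^c$.

During the run, each level-$k$ node with index $(a,x)$ has *base label* $x+\theta(a)$. Each group thus has every base label exactly once. At a permit level, the *current label* is the base label. At a code level, it is obtained by applying the permutation of the current step to the code part of the base label.

The runs are nested:

- The whole input consists of one run of level $D$ for each shift vector.
- Each step of level $k>1$ consists of one run of level $k-1$ for each shift vector.
- Each step of level 1 requests all leaves whose paths have current labels that form an edge.

The numbers of runs and steps are deterministic, and the number of events is bounded. No item of level $k$ is destroyed inside a step of level $k$.

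**Prices.** Let $N_k$ be the number of level-$k$ nodes times the number of level-$k$ runs. The item for permit $s$ costs $4^{\mathrm{dep}(k)}2^s/(LN_k)$. An item at a code level costs $2\cdot4^{\mathrm{dep}(k)}/N_k$.

**Lemma 9.** *The expected offline cost is at most $3\cdot24^rK^{-2r}$.*

*Proof.* Consider a run of a level $k$ of depth $i$. It lies inside a single step of each ancestor of $k$ in the $K$-ary tree. Let $f_1,\dots,f_i$ be the true views of these steps, starting from the root. Call a prefix $(\sigma_1,\dots,\sigma_i)$ *live* if $f_j\in\sigma_j$ for all $j$. At most a $(6/K^2)^i$ fraction of the prefixes are live.

At a permit level, apply Lemma 1(b) at every node with a live prefix. At a code level, buy the items whose base labels have a live prefix and a code part in the set $\mathcal C$ of Lemma 6(a).

To see that this serves a requested edge, start at level $D$, whose empty prefix is live. At a code level with a live prefix, either the edge's code label contains the true view, or one of its sets $\sigma_j$ does. In the first case, the item on the path is held. In the second, the prefix at the $j$-th child is live, and we continue there. If we reach a permit level, a permit is held.

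There are $K^i$ levels of depth $i$. So for large $r$ the expected cost is at most

$$\Big(\frac{24}K\Big)^r\frac2\rho+\sum_{i<r}\Big(\frac{24}K\Big)^i\frac2q\le\frac{2\cdot24^r}{K^{2r}}+\frac4q\le\frac{3\cdot24^r}{K^{2r}}.\qquad\square$$

**Lemma 10.** *Every online algorithm has expected cost at least $1/2$.*

*Proof.* First fix the realized input and all purchases. A level-$k$ node is written $u_{\le k}=(u_1,\dots,u_k)$. A level-$k$ step is written $\tau_{\ge k}=(\tau_k,\dots,\tau_D)$, where $\tau_j$ consists of a shift vector and a step number within the corresponding run. A level-$k$ node is *free* in a level-$k$ step if none of its items is held at the end of that step, before the following reset. In that case none is held at any time in the step.

*Step 1: extracting an edge-free product.* Call $(W_1,\dots,W_k)$ *available* at $(u_{\le k},\tau_{>k})$ if, for each $(\xi_1,\dots,\xi_k)\in W_1\times\dots\times W_k$, some completion $(\tau'_{\le k},\tau_{>k})$ makes every $u_{\le j}$, $j\le k$, free with current label $\xi_j$. The empty tuple is always available.

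For a tuple $w$ of length $k-1$, consider the choices of $\tau'_k$ for which $u_{\le k}$ is free in step $(\tau'_k,\tau_{>k})$ and $w$ is available at $(u_{<k},(\tau'_k,\tau_{>k}))$. Let $\mathcal W(u_{\le k},\tau_{>k},w)$ be the set of current labels that $u_{\le k}$ has in these steps. By definition, $w$ followed by this set is available at $(u_{\le k},\tau_{>k})$.

Choose a leaf $u$ and a level-1 step $\tau$ uniformly and independently. Starting from the empty tuple $w_0$, define

$$W_k=\mathcal W(u_{\le k},\tau_{>k},w_{k-1}),\qquad w_k=(w_{k-1},W_k).$$

Three properties follow.

1. The tuple $w_{k-1}$ does not depend on $u_k$.
2. If $u_{\le k}$ is free in $\tau_{\ge k}$, then its current label lies in $W_k$, because $w_{k-1}$ is available at $(u_{<k},\tau_{\ge k})$.
3. The product $W_1\times\dots\times W_D$ contains no edge. Otherwise, by availability, $u$ would be requested at a time when its whole path is free.

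*Step 2: comparing the product with the holdings.* Fix $k$, the node $u_{<k}$, and all of $\tau$ except the shift vector $\theta$ of level $k$. Write $\mathcal W_{a,x}(w)=\mathcal W((u_{<k},(a,x)),\tau_{>k},w)$. These sets do not depend on $\theta$. For any fixed tuple $w$ and permutation $\pi$ of $\Lambda_k$, put $\xi_{a,x}=\pi(x+\theta(a))$ and

$$Y_a(w,\pi)=\sum_x\mu_k(\xi_{a,x}\mid w)\,\mathbf 1[\xi_{a,x}\notin\mathcal W_{a,x}(w)].$$

The variables $Y_1,\dots,Y_c$ are independent and lie in $[0,1]$. Their means are

$$\bar Y_a(w)=\operatorname*{avg}_x\ \mu_k(\Lambda_k\setminus\mathcal W_{a,x}(w)\mid w).$$

There are at most $2^{Dn}n!$ pairs $(w,\pi)$. By (F2) and the choice of $c$,

$$\mathbb E_\theta\max_{w,\pi}\ \operatorname*{avg}_a\big(\bar Y_a(w)-Y_a(w,\pi)\big)\le\frac1{4\Omega}.$$

We may therefore substitute $w_{k-1}$ and the actual permutation of the step, although both depend on $\theta$. By property 1, $\operatorname{avg}_a\bar Y_a(w_{k-1})$ is the average over $u_k$ of $\mu_k(\Lambda_k\setminus W_k\mid w_{k-1})$. By property 2, only non-free nodes contribute to $Y_a$.

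Let $O_k$ be the set of current labels of the non-free nodes in the group of $u_{\le k}$, in step $\tau_{\ge k}$. We have shown that

$$\mathbb E\,\mu_k(\Lambda_k\setminus W_k\mid w_{k-1})\le\mathbb E\max_w\mu_k(O_k\mid w)+\frac1{4\Omega}.$$

Property 3 and (3) now give

$$\sum_k4^{\mathrm{dep}(k)}\,\mathbb E\max_w\mu_k(O_k\mid w)\ge\frac34. \tag{5}$$

*Step 3: charging the purchases.* Average (5) over the input and the algorithm's coins. During a run, the algorithm's observations depend on that run's randomness only through the resets or symbols $b_I$ revealed so far. All other randomness is independent of the run.

We can thus apply Lemma 1(a) to each node and run of a permit level. We can also apply Lemma 6(b) to each group, prefix and run of a code level. By the choice of prices and (4), the expected payment at level $k$ is at least

$$4^{\mathrm{dep}(k)}\Big(\mathbb E\max_w\mu_k(O_k\mid w)-\frac1{4\Omega}\Big).$$

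Summing over $k$ and using (5) completes the proof. □

### 6.6 Proof of Theorem 2

Apply Lemma 5 with $\varepsilon=24^rK^{-2r}$. By Lemmas 9 and 10, the random scheduling input has expected optimum at most $7\cdot24^rK^{-2r}$, while every online scheduler pays at least $1/2$ in expectation. Its competitive ratio is therefore at least

$$\frac{K^{2r}}{14\cdot24^r}=2^{2r^2-O(r)}.$$

It remains to count the generators. Each of $v$, $m$, $\log q$ and $\log|\mathbb G|$ is $K^{O(1)}$. Hence so are $\log M$, $\log|\Xi|$, $\log|\Sigma|$, $\log n$ and $\log c$. The covering tree has at most $2(cn)^D$ nodes, where $D\le2K^r$. Each node carries at most $2^{4\rho}+1$ items. Thus, for an absolute constant $C'$,

$$\log_2(N+1)\le K^{r+C'}=2^{r^2+C'r}.$$

Given $d$, take the largest $r$ with $r^2+C'r\le\log_2\log_2d$. Then $r^2\ge\log_2\log_2d-O(\sqrt{\log\log d})$, which gives the stated ratio. Complete the fleet to $d$ generators with units whose incremental cost exceeds the grid price. □

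## 7. CONCLUSION AND FUTURE WORK

For $d$ types of fast-responding generators with fixed linear costs, randomization lowers the worst-case competitive ratio from linear in $d$ to $(\log d)^{2-o(1)}$. No fixed prediction window, and no fixed positive relative accuracy of interval prediction, lowers this exponent over all fleets.

A factor $2^{O(\sqrt{\log\log d})}$ remains between our bounds. The lower bound is asymptotic, and its fleets have extremely wide ranges of capacities, costs and break-even times. It therefore leaves room for better guarantees when these ranges are bounded, or when the prediction window is long relative to the fleet's break-even times. Extending Theorem 1 to ramping limits and minimum off periods is also open.

## 8. REFERENCES

[1] S. Abshoff, C. Markarian, and F. Meyer auf der Heide. Randomized online algorithms for set cover leasing problems. In *Proc. COCOA*, 2014.

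[2] S. Albers and J. Quedenfeld. Optimal algorithms for right-sizing data centers. arXiv:1807.05112, 2018.

[3] S. Albers and J. Quedenfeld. Algorithms for energy conservation in heterogeneous data centers. arXiv:2107.14672, 2021.

[4] S. Albers and J. Quedenfeld. Algorithms for right-sizing heterogeneous data centers. arXiv:2107.14692, 2021.

[5] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Computing*, 39(2), 2009.

[6] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. In *Proc. STACS*, 1990.

[7] B. Bollobás and P. Erdős. On a Ramsey–Turán type problem. *J. Combinatorial Theory B*, 21, 1976.

[8] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[9] R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

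[10] D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *Proc. IPCO*, 2010.

[11] C. Coester and A. Turoczy. Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262, 2026.

[12] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Computing*, 34(5), 2005.

[13] I. Doron-Arad and J. Naor. A tight $\tilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

[14] A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. arXiv:1205.0175, 2012.

[15] M. H. Hajiesmaili, C.-K. Chau, M. Chen, and L. Huang. Online microgrid energy generation scheduling revisited: The benefits of randomization and interval prediction. In *Proc. ACM e-Energy*, 2016.

[16] G. Hoppenworth, Y. Long, S. Mahabadi, and J. Tarnawski. Hardness of online directed Steiner network. arXiv:2609.22605, 2026.

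[17] R. Levin. An $\tilde\Omega(\log n\log m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.20610, 2026.

[18] L. Lu, J. Tu, C.-K. Chau, M. Chen, and X. Lin. Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. In *Proc. ACM SIGMETRICS*, 2013.

[19] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[20] A. Menati, S. C.-K. Chau, and M. Chen. Competitive prediction-aware online algorithms for energy generation scheduling in microgrids. In *Proc. ACM e-Energy*, 2022.

[21] A. Meyerson. The parking permit problem. In *Proc. FOCS*, 2005.

[22] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. American Mathematical Society*, 26, 2013.
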